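# A SHORT CONVERGENCE PROOF FOR SOME ITERATIVE METHODS FOR SYMMETRIC SADDLE POINT SYSTEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study symmetric saddle point systems whose top left block and negative Schur complement are positive definite and whose bottom right block is nonpositive definite. Notay (2019) proved that the symmetrized inexact Uzawa iteration converges in the energy norm, with explicit constants, whenever the symmetric positive definite preconditioners for the top left block and the Schur complement each define a convergent iteration. We give a short, self-contained proof with the same constants. The key step is a single Cauchy–Schwarz inequality, made effective by a rotation hidden in the preconditioned matrix. The same step yields Notay's theorems for the block factorization, inexact Uzawa, and block triangular preconditioners, under his scaling conditions. Two misprinted parameters in the original statements are corrected.

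**Key words.** saddle point, Uzawa method, block preconditioner, field of values, convergence analysis

**AMS subject classifications.** 65F08, 65F10, 15A60

## 1. Introduction

Let a real linear system have the matrix

$$K=\begin{pmatrix}A&B^T\\ B&-C\end{pmatrix}.$$

Throughout, $A$ is symmetric positive definite (SPD), and $C$ is symmetric, nonnegative definite, and positive definite on the null space of $B^T$. Hence $S=C+BA^{-1}B^T$ is SPD. We are given SPD preconditioners $M_A$ for $A$ and $M_S$ for $S$, whose quality is described by

$$
\begin{aligned}
\underline\mu&=\min\big(1,\lambda_{\min}(M_A^{-1}A)\big),&\quad \overline\mu&=\max\big(1,\lambda_{\max}(M_A^{-1}A)\big),&\quad \rho_A&=\max(\overline\mu-1,\,1-\underline\mu),\\
\underline\nu&=\min\big(1,\lambda_{\min}(M_S^{-1}S)\big),& \overline\nu&=\max\big(1,\lambda_{\max}(M_S^{-1}S)\big),& \rho_S&=\max(\overline\nu-1,\,1-\underline\nu).
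\end{aligned}
$$

We always assume $\rho_A<1$ and $\rho_S<1$. These conditions together are called the *standing assumptions*.

Setting

$$L=\begin{pmatrix}I&\\ BM_A^{-1}&I\end{pmatrix},$$

the *symmetrized inexact Uzawa* preconditioner is

$$P=L\begin{pmatrix}M_A(2M_A-A)^{-1}M_A&\\ &-M_S\end{pmatrix}L^T, \tag{1.1}$$

and the *inexact block factorization* preconditioner is

$$P=L\begin{pmatrix}M_A&\\ &-M_S\end{pmatrix}L^T. \tag{1.2}$$

The *inexact Uzawa* and *block triangular* preconditioners are, respectively,

$$P=\begin{pmatrix}M_A&\\ B&-M_S\end{pmatrix}\qquad\text{and}\qquad P=\begin{pmatrix}M_A&B^T\\ &-M_S\end{pmatrix}. \tag{1.3}$$

In each case, a stationary iteration multiplies the error by $T=I-P^{-1}K$. We measure the error in the energy norm $\|\mathbf z\|_E=\|E^{1/2}\mathbf z\|$, where $E=\operatorname{diag}(A,S)$ and $\|\cdot\|$ is the Euclidean norm.

For $C=0$, norm estimates for such iterations were obtained in [1, 3, 12], under further conditions on the preconditioners. Chen and Wu [4] allow $C\ne0$, but their result for (1.1) requires $\rho_A<\sqrt2/2$ and scaling conditions. The main theorem of Notay [9, Theorem 4.2] needs only the standing assumptions. For (1.1), it gives

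$$\|T^k\|_E\le \xi\,\hat\rho^{\,k},\qquad \hat\rho\le\sqrt{1-(1-\rho_A^2)(1-\rho_S^2)}<1, \tag{1.4}$$

where $\xi$ is explicit and $\hat\rho$ is the largest modulus in an explicit region of the complex plane.

The only proof of (1.4) known to us is the original one. It transforms $P^{-1}K$ into a matrix $\widehat K$ and then has three stages.

1. A general theorem [9, Theorem 4.1], which uses a result from [8], encloses the field of values of $\widehat K$ in terms of eight quantities attached to its blocks and its two Schur complements.
2. These quantities are estimated. Seven of the estimates are imported from the proof of [7, Theorem 4.3].
3. The largest modulus in the enclosure is bounded by a geometric argument with two configurations and three corner points.

We keep the transformation and replace all three stages. The quadratic form of $\widehat K$ turns out to be an inner product involving the matrix

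$$\begin{pmatrix}D&Q\\ -Q&D\end{pmatrix},\qquad Q=I-A^{1/2}M_A^{-1}A^{1/2},\quad D=(I-Q^2)^{1/2}. \tag{1.5}$$

This matrix is orthogonal. The Cauchy–Schwarz inequality therefore shows that every point $\tau$ in the field of values of $\widehat K$ satisfies

$$|\tau|^2\le s\operatorname{Re}\tau\qquad\text{and}\qquad \operatorname{Re}\tau\ge(1-\rho_A^2)\,s$$

for some $s\in[\underline\nu,\overline\nu]$. Because the same $s$ occurs in both inequalities,

$$|1-\tau|^2\le1-(2-s)\operatorname{Re}\tau\le1-(1-\rho_A^2)\,s\,(2-s),$$

and the rate in (1.4) follows. No Schur complement or inverse of $\widehat K$ is needed.

The theorems proved below, and the strategy of bounding powers through the field of values, are due to Notay [9]. The transformation is also used in [4, 5, 7]. The matrix (1.5) is, up to the order and signs of its blocks, Halmos's dilation of the contraction $Q$ [6]. A related device appears in the smoothing analyses of [5, 11], where the transformed iteration matrix is factored through a normal matrix built from Schur complements. Our proofs use none of the cited results.

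Section 2 presents the transformation. Section 3 proves the main theorem, and then the companion theorems for (1.2) and (1.3). Two misprints in the statements of [9] are discussed after Theorems 3.3 and 3.5. Section 4 concludes.

## 2. Block preconditioners in scaled form

Multiply $K$, $P$, and $E$ on both sides by $\operatorname{diag}(A^{-1/2},M_S^{-1/2})$. This preserves the form of each preconditioner, the parameters $\underline\mu,\overline\mu,\underline\nu,\overline\nu$, and the value of $\|T^k\|_E$. In all proofs we may therefore assume $A=I$ and $M_S=I$. Then

$$\underline\mu I\le M_A^{-1}\le\overline\mu I,\qquad \underline\nu I\le S=C+BB^T\le\overline\nu I,\qquad \|B\|\le\sqrt{\overline\nu}. \tag{2.1}$$

We will use one elementary estimate. Suppose that a $2\times2$ block triangular matrix $U$ has diagonal blocks of norm at most $1$ and an off-diagonal block of norm at most $t$, where $t\ge1$. Since $\sqrt{t^2+4}\le t+\sqrt5-1$,

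$$\|U\|^2\le\left\|\begin{pmatrix}1&t\\ &1\end{pmatrix}\right\|^2=1+\tfrac t2\Big(t+\sqrt{t^2+4}\Big)\le g(t):=\tfrac{3+\sqrt5}2\,t+(t-1)^2. \tag{2.2}$$

All four methods lead to a matrix of the form

$$\widehat K=\begin{pmatrix}\Lambda&\Lambda^{1/2}QB^T\\ -BQ\Lambda^{1/2}&C+B(I-Q^2)B^T\end{pmatrix}, \tag{2.3}$$

with $Q$ symmetric and $\Lambda$ SPD. The next lemma covers (1.1), for which $\Lambda=I-Q^2$, and (1.2), for which $\Lambda=I-Q$.

**Lemma 2.1.** *Under the standing assumptions, with $A=I$ and $M_S=I$, let $Q=I-M_A^{-1}$ and $P=L\operatorname{diag}(\Lambda^{-1},-I)L^T$, where $\Lambda$ is SPD. Let $\kappa$ be the spectral condition number of $\operatorname{diag}(\Lambda,S)$. Then, for $k\ge1$,*

$$\|T^k\|_E\le\sqrt\kappa\;g(\overline\mu)\,\big\|(I-\widehat K)^k\big\|.$$

*Proof.* Block multiplication gives

$$L^{-1}KL^{-T}=\begin{pmatrix}I&QB^T\\ BQ&-C-B(I-Q^2)B^T\end{pmatrix}.$$

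Hence $T=X^{-1}(I-\widehat K)X$ with $X=\operatorname{diag}(\Lambda^{-1/2},I)L^T$. It remains to bound the condition number of

$$XE^{-1/2}=\operatorname{diag}(\Lambda,S)^{-1/2}\,U,\qquad U=\begin{pmatrix}I&M_A^{-1}B^TS^{-1/2}\\ &I\end{pmatrix}.$$

By (2.1), the off-diagonal blocks of $U$ and $U^{-1}$ have norm at most $\overline\mu$. Thus $\|U\|\,\|U^{-1}\|\le g(\overline\mu)$ by (2.2). □

## 3. Convergence analysis

### 3.1. Field of values of the transformed matrix

Write $W(Z)=\{\mathbf z^*Z\mathbf z:\|\mathbf z\|=1\}$, where $\mathbf z$ ranges over complex vectors. Let $\mathcal F=\mathcal F(\underline\alpha,\overline\alpha,\beta,\gamma,\delta)$ be the set of numbers $z=1-(a+ib)$, with $a$ and $b$ real, such that

$$\underline\alpha\le a\le\overline\alpha,\qquad a^2+b^2\le\beta a,\qquad |b|\le\gamma a,\qquad |b|\le\delta. \tag{3.1}$$

The second condition is equivalent to $|1-z-\beta/2|\le\beta/2$, so this is the region defined in [9, (4.3)]. We set

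$$\hat\rho=\max_{z\in\mathcal F}|z|.$$

**Theorem 3.1.** *Let $B$ and $C\ge0$ satisfy (2.1). Let $\widehat K$ be given by (2.3), where $\Lambda$ is SPD and $Q$ is symmetric with $\|Q\|\le q<1$. Put $D=(I-Q^2)^{1/2}$ and $\gamma=q/\sqrt{1-q^2}$, and suppose that*

$$
\begin{aligned}
0<\underline\alpha&\le\min\big(\lambda_{\min}(\Lambda),\,(1-q^2)\underline\nu\big),&\qquad \overline\alpha&\ge\max\big(\lambda_{\max}(\Lambda),\,\overline\nu\big),\\
\beta&\ge\max\big(\|D^{-1}\Lambda^{1/2}\|^2,\,\overline\nu\big),& \delta&\ge\sqrt{\overline\nu}\,\|\Lambda^{1/2}Q\|.
\end{aligned}
$$

*Then $W(I-\widehat K)\subset\mathcal F$. If, in addition, $\underline\alpha\ge(1-q^2)(1-\varepsilon)$ and $\beta\le1+\varepsilon$ for some $\varepsilon\in[0,1]$, then*

$$\hat\rho^{\,2}\le1-(1-q^2)(1-\varepsilon^2). \tag{3.2}$$

*Proof.* Let $\mathbf z=(\mathbf x,\mathbf y)$ be a unit vector, and put

$$\mathbf u=D^{-1}\Lambda^{1/2}\mathbf x,\qquad \mathbf v=B^T\mathbf y,\qquad \mathbf w=C^{1/2}\mathbf y.$$

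Since $D$ and $Q$ commute,

$$a+ib:=\mathbf z^*\widehat K\mathbf z=\begin{pmatrix}D\mathbf u\\ D\mathbf v\\ \mathbf w\end{pmatrix}^{\!*}\begin{pmatrix}D\mathbf u+Q\mathbf v\\ D\mathbf v-Q\mathbf u\\ \mathbf w\end{pmatrix}. \tag{3.3}$$

The numbers $(D\mathbf u)^*Q\mathbf v$ and $(D\mathbf v)^*Q\mathbf u$ are complex conjugates. Hence

$$a=\|D\mathbf u\|^2+\|D\mathbf v\|^2+\|\mathbf w\|^2,$$

which is the squared norm of the first vector in (3.3). For the same reason, and because $D^2+Q^2=I$, the second vector has squared norm

$$s=\|\mathbf u\|^2+\|\mathbf v\|^2+\|\mathbf w\|^2=\|\mathbf u\|^2+\mathbf y^*S\mathbf y.$$

The Cauchy–Schwarz inequality now reads

$$a^2+b^2\le a\,s. \tag{3.4}$$

We have $s\le\beta$ by the choice of $\beta$. We also have $s\le a/(1-q^2)=(1+\gamma^2)a$, because $D^2\ge(1-q^2)I$. Inserting these two bounds in (3.4) gives the second and third conditions in (3.1). The first and fourth follow from

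$$\mathbf x^*\Lambda\mathbf x+(1-q^2)\,\mathbf y^*S\mathbf y\le a\le\mathbf x^*\Lambda\mathbf x+\mathbf y^*S\mathbf y$$

and

$$|b|\le2\,|\mathbf x^*\Lambda^{1/2}QB^T\mathbf y|\le2\delta\,\|\mathbf x\|\,\|\mathbf y\|\le\delta.$$

This proves the inclusion.

Now let $z=1-(a+ib)$ be any point of $\mathcal F$, and take $s=\min\big(\beta,\,a/(1-q^2)\big)$. The second and third conditions in (3.1) give (3.4) for this $s$. Moreover, $|1-s|\le\varepsilon$, since $1\le\beta\le1+\varepsilon$ and $a\ge\underline\alpha$. Therefore

$$|z|^2\le1-(2-s)\,a\le1-(1-q^2)\,s\,(2-s)\le1-(1-q^2)(1-\varepsilon^2).\qquad\square$$

The passage to matrix powers is classical, being a consequence of Berger's power inequality (see [2, 10]). We include a direct proof of the form we need.

**Lemma 3.2.** *If $|z|\le\rho$ for all $z\in W(Z)$, then $\|Z^k\|\le2\rho^k$ for all $k\ge0$, with the convention $\rho^0=1$.*

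*Proof.* The case $k=0$ is trivial. By scaling, and a limit if $\rho=0$, we may assume $\rho=1$. For $k\ge1$ and any vector $\mathbf z$, let

$$\mathbf f(\theta)=\sum_{j=0}^{k-1}e^{ij\theta}Z^j\mathbf z+\tfrac12e^{ik\theta}Z^k\mathbf z.$$

By hypothesis, $\operatorname{Re}\,\mathbf f^*(I-e^{i\theta}Z)\mathbf f\ge0$. Also,

$$(I-e^{i\theta}Z)\mathbf f=\mathbf z-\tfrac12e^{ik\theta}Z^k\mathbf z-\tfrac12e^{i(k+1)\theta}Z^{k+1}\mathbf z.$$

Averaging the inequality over $\theta\in[0,2\pi]$ gives $\|\mathbf z\|^2-\frac14\|Z^k\mathbf z\|^2\ge0$. □

### 3.2. Symmetrized inexact Uzawa preconditioner

The main theorem now follows by substitution.

**Theorem 3.3** (symmetrized inexact Uzawa; [9, Theorem 4.2]). *Under the standing assumptions, let $P$ be given by (1.1), and let $\mathcal F$ have the parameters*

$$\underline\alpha=(1-\rho_A^2)\underline\nu,\quad \overline\alpha=\beta=\overline\nu,\quad \gamma=\frac{\rho_A}{\sqrt{1-\rho_A^2}},\quad \delta=\begin{cases}\rho_A\sqrt{\overline\nu(1-\rho_A^2)}&\text{if }\rho_A^2<\frac12,\\[2pt] \frac12\sqrt{\overline\nu}&\text{otherwise.}\end{cases} \tag{3.5}$$

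*Then $\|T^k\|_E\le\xi\hat\rho^{\,k}$ for all $k\ge1$, where*

$$\xi=\frac{\sqrt{\overline\nu}\,\big(\overline\mu(3+\sqrt5)+2(\overline\mu-1)^2\big)}{\min\big(\sqrt{1-\rho_A^2},\,\sqrt{\underline\nu}\big)}.$$

*Furthermore,*

$$\hat\rho\le\sqrt{1-(1-\rho_A^2)(1-\rho_S^2)}<1.$$

*Proof.* Take $Q=I-M_A^{-1}$, $q=\rho_A$, and $\Lambda=I-Q^2=D^2$. The eigenvalues of $\Lambda$ lie in $[1-q^2,1]$, we have $D^{-1}\Lambda^{1/2}=I$, and

$$\|\Lambda^{1/2}Q\|^2\le\max_{0\le t\le q^2}t(1-t).$$

Thus Theorem 3.1 applies with the parameters (3.5) and $\varepsilon=\rho_S$. It gives $W(I-\widehat K)\subset\mathcal F$ and the bound on $\hat\rho$. By Lemmas 2.1 and 3.2,

$$\|T^k\|_E\le2\sqrt\kappa\,g(\overline\mu)\,\hat\rho^{\,k}.$$

Since $\kappa\le\overline\nu/\min(1-\rho_A^2,\underline\nu)$, the factor $2\sqrt\kappa\,g(\overline\mu)$ is at most $\xi$. □

In our copy of [9, Theorem 4.2], the first branch of $\delta$ has $\underline\nu$ in place of $\overline\nu$. We read this as a misprint and make no claim for that value: the proof in [9] establishes $\delta^2=\overline\nu\rho_A^2(1-\rho_A^2)$, exactly as in (3.5). Neither $\xi$ nor the explicit bound on $\hat\rho$ involves $\delta$.

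### 3.3. Inexact block factorization preconditioner

Only the choice of $\Lambda$ changes.

**Theorem 3.4** (inexact block factorization; cf. [9, Theorem 4.3]). *Under the standing assumptions, let $P$ be given by (1.2), and let $\mathcal F$ have the parameters*

$$\underline\alpha=\min\big(\underline\mu,(1-\rho_A^2)\underline\nu\big),\qquad \overline\alpha=\max(\overline\mu,\overline\nu),\qquad \beta=\max\big((2-\overline\mu)^{-1},\overline\nu\big),$$

$$\gamma=\frac{\rho_A}{\sqrt{1-\rho_A^2}},\qquad \delta=\sqrt{\overline\nu}\,\max_{\underline\mu\le t\le\overline\mu}|1-t|\sqrt t.$$

*Then $\|T^k\|_E\le\xi\hat\rho^{\,k}$ for all $k\ge1$, where*

$$\xi=\sqrt{\frac{\max(\overline\mu,\overline\nu)}{\min(\underline\mu,\underline\nu)}}\;\big(\overline\mu(3+\sqrt5)+2(\overline\mu-1)^2\big).$$

*If $\overline\mu<3/2$, then*

$$\hat\rho\le\sqrt{1-(1-\rho_A^2)(1-\varepsilon^2)}<1,\qquad \varepsilon=\max\Big(\rho_S,\ \frac{\rho_A}{1+\rho_A},\ \frac{\overline\mu-1}{2-\overline\mu}\Big). \tag{3.6}$$

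*In particular, if $\overline\mu\le1+\rho_S/(1+\rho_S)$, then*

$$\hat\rho\le\max\left(\sqrt{\rho_A^2+\rho_S^2-\rho_A^2\rho_S^2},\ \frac{\sqrt2\,\rho_A}{\sqrt{1+\rho_A}}\right)<1. \tag{3.7}$$

*Proof.* Take $Q=I-M_A^{-1}$, $q=\rho_A$, and $\Lambda=I-Q$. The eigenvalues of $\Lambda$ lie in $[\underline\mu,\overline\mu]$, and $D^{-1}\Lambda^{1/2}=(2I-\Lambda)^{-1/2}$. Hence Theorem 3.1 applies, and Lemmas 2.1 and 3.2 give the norm estimate.

The bound (3.6) is (3.2), whose hypotheses hold because

$$\underline\mu\ge1-\rho_A=(1-\rho_A^2)\Big(1-\frac{\rho_A}{1+\rho_A}\Big),\qquad \frac1{2-\overline\mu}=1+\frac{\overline\mu-1}{2-\overline\mu}.$$

Finally, the condition for (3.7) says that $(\overline\mu-1)/(2-\overline\mu)\le\rho_S$. The two remaining candidates for $\varepsilon$ give the two terms in (3.7). □

Evaluating the maximum that defines $\delta$ gives the two-case formula of [9], and (3.7) is the rate stated there.

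The threshold $3/2$ in (3.6) cannot be raised without further assumptions. Take scalar blocks $A=M_S=1$, $C=0$, $B=\sqrt\nu$, and $M_A=1/\mu$. Then $\det T=(\mu-1)(\mu\nu-1)$. For any $\mu\in(3/2,2)$, this exceeds $1$ when $\nu<2$ is close enough to $2$.

### 3.4. Inexact Uzawa and block triangular preconditioners

As in [4, 5, 9], we regroup the factors of $T^k$ cyclically. This leads back to the matrix of section 3.2.

**Theorem 3.5** (triangular preconditioners; [9, Theorem 4.4]). *Under the standing assumptions, suppose that $\overline\mu=1$, and let $P$ be either matrix in (1.3). Let $\mathcal F$ have the parameters (3.5) with $\rho_A$ replaced by $\sqrt{\rho_A}$. Then $\|T^k\|_E\le\xi\hat\rho^{\,k-1}$ for all $k\ge1$, where*

$$\xi=\left(\frac{2\overline\nu(1+\overline\nu)\big(2+\overline\nu(1+\sqrt5)\big)}{\underline\nu}\right)^{1/2}\max\left(1,\sqrt{\frac{\rho_A}{1-\rho_A}}\right).$$

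*Furthermore,*

$$\hat\rho\le\sqrt{1-(1-\rho_A)(1-\rho_S^2)}<1.$$

*Proof.* Take $Q=(I-M_A^{-1})^{1/2}$, $q=\sqrt{\rho_A}$, and $\Lambda=D^2=M_A^{-1}$. Put $Z=I-\widehat K$. As in the proof of Theorem 3.3, Theorem 3.1 gives $W(Z)\subset\mathcal F$ and the bound on $\hat\rho$. Define

$$F=\begin{pmatrix}D^{-1}Q&\\ &I\end{pmatrix},\qquad Y=\begin{pmatrix}DQ&-D^2B^T\\ &I\end{pmatrix},\qquad G=\begin{pmatrix}I&\\ B&I-C\end{pmatrix}.$$

The updates of the first and second blocks of unknowns multiply the error by $YF$ and $G$, respectively. Thus $T=GYF$ for the inexact Uzawa preconditioner, and $T=YFG$ for the block triangular one. Block multiplication gives $FGY=Z$, so that

$$T^k=GY\,Z^{k-1}F\qquad\text{or}\qquad T^k=Y\,Z^{k-1}FG.$$

Since $\underline\nu I\le E\le\overline\nu I$, Lemma 3.2 gives in both cases

$$\|T^k\|_E\le2\sqrt{\overline\nu/\underline\nu}\;\|F\|\,\|Y\|\,\|G\|\;\hat\rho^{\,k-1}.$$

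We bound the three norms in turn. First, $\|F\|\le\max(1,\gamma)$. Second, $\|Y\|^2\le1+\overline\nu$, because $D^2+Q^2=I$ implies

$$\|D(Q\mathbf x-DB^T\mathbf y)\|^2\le\|\mathbf x\|^2+\|B^T\mathbf y\|^2.$$

Third, $\|I-C\|\le1$ since $0\le C\le S\le2I$, so (2.2) gives

$$\|G\|^2\le g\big(\sqrt{\overline\nu}\big)\le1+\tfrac{1+\sqrt5}2\,\overline\nu.$$

Substituting these bounds yields the stated $\xi$. □

The statement of [9, Theorem 4.4] has $\overline\alpha=\beta=1$, whereas its proof yields $\overline\alpha=\beta=\overline\nu$, as above. This correction is necessary. For $M_A=A$ and $M_S=\frac23S$, the value $1$ would give $\mathcal F=\{0\}$, although $T$ has the eigenvalue $-\frac12$.

## 4. Conclusions

The three convergence theorems of [9] follow from the identity (3.3) and the Cauchy–Schwarz inequality (3.4). The disk and the sector that define $\mathcal F$, originally obtained by separate arguments, are two upper bounds on the single number $s$.

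The same number explains the form of the rate (1.4). The factor $1-\rho_A^2$ is the lower bound for $a/s$, and the factor $1-\rho_S^2$ is the lower bound for $s(2-s)$. It also explains the role of the scaling of $M_A$, since the rate estimate requires $s<2$. For (1.1), this is automatic under the standing assumptions. For (1.2), it is ensured by the additional condition $\overline\mu<3/2$.

## References

[1] R. E. Bank, B. D. Welfert, and H. Yserentant, *A class of iterative methods for solving saddle point problems*, Numer. Math., 56 (1990), pp. 645–666.

[2] C. A. Berger and J. G. Stampfli, *Norm relations and skew dilations*, Acta Sci. Math. (Szeged), 28 (1967), pp. 191–195.

[3] J. H. Bramble, J. E. Pasciak, and A. T. Vassilev, *Analysis of the inexact Uzawa algorithm for saddle point problems*, SIAM J. Numer. Anal., 34 (1997), pp. 1072–1092.

[4] L. Chen and Y. Wu, *Convergence analysis for a class of iterative methods for solving saddle point systems*, arXiv:1710.03409.

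[5] D. Drzisga, L. John, U. Rüde, B. Wohlmuth, and W. Zulehner, *On the analysis of block smoothers for saddle point problems*, SIAM J. Matrix Anal. Appl., 39 (2018), pp. 932–960.

[6] P. R. Halmos, *Normal dilations and extensions of operators*, Summa Brasil. Math., 2 (1950), pp. 125–134.

[7] Y. Notay, *A new analysis of block preconditioners for saddle point problems*, SIAM J. Matrix Anal. Appl., 35 (2014), pp. 143–173.

[8] Y. Notay, *Analysis of two-grid methods: The nonnormal case*, Tech. report GANMN 18-01, Université Libre de Bruxelles, 2018.

[9] Y. Notay, *Convergence of some iterative methods for symmetric saddle point linear systems*, SIAM J. Matrix Anal. Appl., 40 (2019), pp. 122–146.

[10] C. Pearcy, *An elementary proof of the power inequality for the numerical radius*, Michigan Math. J., 13 (1966), pp. 289–291.

[11] J. Schöberl and W. Zulehner, *On Schwarz-type smoothers for saddle point problems*, Numer. Math., 95 (2003), pp. 377–399.

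[12] W. Zulehner, *Analysis of iterative methods for saddle point problems: A unified approach*, Math. Comp., 71 (2002), pp. 479–505.
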